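\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Truncating the Universal Cover in Hyperbolic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-discrete optimal transport for the cost $\ln\cosh d$ on a closed hyperbolic surface can be computed from a periodic power diagram in the hyperbolic plane. The algorithm of Ng and Gu makes this diagram finite by keeping finitely many translates of a fundamental domain. In this paper, we study how many translates are needed if one set of them is to serve all target measures, the source being the area measure of an orientable surface of genus $g$. For Dirichlet domains, the worst case is $\Theta(g^6)$. On some surfaces every fundamental domain needs $\Omega(g^5)$ translates, and every surface has a fundamental domain, possibly disconnected, for which $O(g^5\log^4 g)$ suffice. The upper bounds hold for all weights. In particular they hold for Voronoi diagrams, where the known bound was $g^{O(g)}$.
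\end{abstract}

\section{Introduction}

A standard way to compute on a closed surface is to lift the data to a fundamental domain and surround it by copies of itself. For the square flat torus, nine copies determine the Voronoi cells of the central one. On a hyperbolic surface the number of copies grows exponentially with the number of layers, so it matters which ones are really needed.

Ng and Gu \cite{NG} use this method for optimal transport. Let $M=\HH/\Gamma$ be a closed orientable hyperbolic surface of genus $g$, with covering map $\pi$. They lift the target points to sites $x_1,\dots,x_k$ in a Dirichlet domain $D$ and choose a finite set $\Gamma_0\subset\Gamma$ by copying $D$. At each Newton step they compute the power diagram of the sites $\gamma x_i$, $\gamma\in\Gamma_0$ \cite[Section 4.4]{NG}. For a height vector $\varphi\in\mathbb{R}^k$, the cell of $x_i$ in this diagram is
\[
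U_i^{\Gamma_0}(\varphi)=\{y\in\HH : e^{-\varphi_i}\cosh d(x_i,y)\le e^{-\varphi_j}\cosh d(\gamma x_j,y)\ \ \forall j,\ \forall\gamma\in\Gamma_0\}.
\]
The true cell is $U_i(\varphi)=U_i^{\Gamma}(\varphi)$. Each step handles $k|\Gamma_0|$ sites, and the size of $\Gamma_0$ is not estimated in \cite{NG}. This leads to the following problem.

\begin{problem}[Truncation Problem]
Let $D\subset\HH$ satisfy $\pi(D)=M$. Call $\Gamma_0\subset\Gamma$ \emph{sufficient} for $D$ if, for all sites in $D$ with distinct projections and all positive target masses with sum $\operatorname{Area}(M)$, the cells $U_i^{\Gamma_0}(\varphi)$ and $U_i(\varphi)$ agree up to null sets at the optimal height vector $\varphi$. Find the least size $N(D)$ of a sufficient set.
\end{problem}

The problem concerns a set chosen before the targets are known. Our lower bounds do not apply to algorithms that search for the relevant translates separately for each diagram.

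Our approach identifies the necessary translates with homotopy classes of paths made of two shortest paths, and counts these through their cutting sequences. All implied constants are absolute. The contributions are the following.
\begin{itemize}
\item Every Dirichlet domain has $N(D)=O(g^6)$. For each $g\ge14$ we construct a surface on which every Dirichlet domain has $N(D)\ge\lfloor (g-2)/12\rfloor^6$ (Theorem \ref{thm:dir}).
\item We construct cyclic covers of a fixed genus two surface on which $N(D)=\Omega(g^5)$ for every set $D$ with $\pi(D)=M$ (Theorem \ref{thm:all}).
\item The exponent $5$ is optimal. Every surface has a fundamental domain with $N(D)=O(g^5\log^4g)$. This domain is a finite union of triangles and may be disconnected (Theorem \ref{thm:all}).
\end{itemize}

Section 2 collects the facts that we use, and Section 3 reviews earlier work. Section 4 contains the proofs, and Section 5 lists the remaining questions.

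\section{Background}

\subsection{Semi-discrete Transport}
Take the area of $M$ as the source measure. For positive masses $\nu_i$ with sum $\operatorname{Area}(M)$, there is a vector $\varphi$ with $\operatorname{Area}U_i(\varphi)=\nu_i$ for all $i$, and it is unique up to an additive constant. The map sending $\pi(U_i(\varphi))$ to $\pi(x_i)$ is optimal for the cost $\ln\cosh d_M$ \cite[Theorem 4.3]{NG}. We call $\varphi$ the optimal height vector.

\subsection{Shortest Paths and Triangulations}
The Dirichlet domain of $x\in\HH$ is
\[
V(x)=\{y: d(x,y)\le d(\gamma x,y)\ \ \forall\gamma\in\Gamma\}.
\]
It is a convex polygon of area $4\pi(g-1)$ with at most $12g-6$ sides. A segment $[x,y]$ is \emph{minimizing} if $y\in V(x)$, and \emph{strict} if $y\in\Int V(x)$. Both conditions are symmetric in $x$ and $y$. Strictness is an open condition, and a proper subsegment of a minimizing segment is strict.

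An \emph{arc} is the projection of a minimizing segment, that is, a shortest path on $M$. A strict arc is the only shortest path between any two of its points. Two arcs \emph{cross} if they meet transversally at a point interior to both. It follows that two arcs cross at most once.

A \emph{distance triangulation} is a geodesic triangulation of $M$ whose edges are arcs. Every $M$ has a simplicial one with at most $151g$ vertices \cite[Theorem 4]{EPV}. We fix one and call it $\T_0$.

A lifted triangle $T$ of a distance triangulation lies in $V(v)$ for each of its vertices $v$, by convexity. So for $z\in T$ the set $V(z)$ contains the vertices of $T$, and hence contains $T$. Thus every segment in $T$ is minimizing. This has two consequences.
\begin{enumerate}
\item A strict arc visits each triangle at most once.
\item We can \emph{refine} a distance triangulation by finitely many arcs: overlay them, and triangulate the resulting regions by diagonals. The result is a distance triangulation. Its new vertices are the endpoints of the arcs and their crossings with the edges and with each other.
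\end{enumerate}
A triangulation with $v$ vertices has $2v+4g-4$ triangles.

\subsection{Sampling and Minimax}\label{sec:vc}
Let $\mathcal R$ be a countable family of measurable subsets of a probability space, which cuts at most $\Pi(n)$ subsets out of any $n$ points. Draw $n$ independent points. The Vapnik--Chervonenkis inequalities \cite[Section 5.1]{BBL} show that, with probability at least $1-8\Pi(2n)e^{-n\epsilon/16}$, both of the following hold:
\begin{itemize}
\item each member of $\mathcal R$ of measure at least $\epsilon$ contains a sample point;
\item each member of measure at most $\epsilon$ contains at most $2\epsilon n$ sample points.
\end{itemize}

We also use Fan's minimax theorem \cite{Fan}. Let $X$ be compact and convex and let $Y$ be convex. If $f(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_X\sup_Y f=\sup_Y\min_X f$.

\section{Related Work}

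\subsection{Periodic Diagrams}
The transport algorithm of \cite{NG} extends the Euclidean variational method of Gu, Luo, Sun and Yau \cite{GLSY}. Bogdanov, Teillaud and Vegter \cite{BTV} study Delaunay triangulations through finite covers of the flat torus and of the Bolza surface.

The closest work is that of Despr\'e, Kolbe and Teillaud \cite{DKT}. They bound the combinatorial length of a Delaunay edge with respect to a Dirichlet domain by $12g-6$. This shows that $g^{O(g)}$ translates suffice when all heights are equal. Stepanyants, Beardon, Paton and Krioukov \cite{SBPK} give a finite set of translates for computing distances, whose size depends on the shape of the polygon.

Recent algorithms avoid listing all these translates. Kisfaludi-Bak and van Wordragen \cite{KW} compute the thick--thin decomposition in polynomial time, and show that a fixed neighbourhood of the thick part of $D$ meets $O(g^3)$ translates. Despr\'e, Gezalyan and Pouget \cite{DGP} compute a single distance in time $O(g^2)$ by propagating a wavefront. We know of no earlier polynomial bound for a set that serves all diagrams, and of no earlier lower bound of the kind proved here.

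\subsection{Counting Arcs}
Mount \cite{Mount} showed that shortest paths on a convex polyhedron with $n$ edges have $O(n^4)$ edge sequences. A polynomial bound of higher degree for portalgons appears in \cite{Port}. Przytycki \cite{Prz} proved a sharp quadratic bound for arcs that pairwise cross at most once. Proposition \ref{prop:words} is a version of these results for arcs with free ends. Its proof adapts Przytycki's idea, using the bispecial words of Cassaigne \cite{Cas}.

Paths made of two arcs can cross four times, and the general bound in \cite{Prz} then has degree five. Proposition \ref{prop:pairs} obtains the degree four that the sharp result requires. The sampling in Proposition \ref{prop:tiles} follows Clarkson and Shor \cite{CS}. Proposition \ref{prop:cover} is a surface analogue of the low-crossing structures of Chazelle and Welzl \cite{CW} and Matou\v{s}ek \cite{Mat}.

Our first example multiplies independent choices of passage, as does the topological Example 4.1 of \cite{Prz}. Here every combination must be realized by shortest paths of one hyperbolic metric. Our second example uses the minimality of simple geodesics on the one-holed torus, for which we follow McShane and Rivin \cite{MR}.

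\section{Counting Translates}

\subsection{The Necessary Translates}
We first remove the heights and the masses from the problem.

\begin{definition}
Let $\Gamma(D)$ be the set of all $\gamma\in\Gamma$ such that
\[
\Int V(x)\cap\Int V(\gamma x')\neq\varnothing
\]
for some $x,x'\in D$ with $\pi(x)\ne\pi(x')$.
\end{definition}

\begin{proposition}\label{prop:char}
Every sufficient set contains $\Gamma(D)$. If $D$ is the closure of its interior, then $U_i^{\Gamma(D)}(\varphi)$ and $U_i(\varphi)$ agree up to null sets for all sites in $D$ and all $\varphi$. In this case $N(D)=|\Gamma(D)|$.
\end{proposition}

\begin{proof}
Let $y\in\Int V(x)\cap\Int V(\gamma x')$. Take the two sites $x_1=x$ and $x_2=x'$, and choose $\varphi$ so that
\[
e^{-\varphi_1}\cosh d(x,y)=e^{-\varphi_2}\cosh d(\gamma x',y).
\]
This equation in $y$ defines a geodesic. All other nontrivial constraints of $U_1$ and of $\gamma U_2$ are strict near $y$, so near $y$ these two cells are the two sides of the geodesic. Both cells have positive area, and $\varphi$ is optimal when these areas are the target masses. If $\gamma\notin\Gamma_0$, then $U_1^{\Gamma_0}$ contains a whole neighbourhood of $y$. So $\Gamma_0$ is not sufficient.

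Now let $D$ be the closure of its interior. Suppose that $x\in D$ and that $V(x)$ and $V(\gamma x)$ share a side. They still do so after $x$ is moved slightly into $\Int D$. Let $y$ lie on the common side, and move $x$ and $\gamma x$ towards $y$ by different small amounts. Both segments to $y$ become strict, so $\gamma\in\Gamma(D)$. It follows that $U_i^{\Gamma(D)}\subset V(x_i)$.

Almost every $y\in U_i^{\Gamma(D)}$ therefore lies in $\Int V(x_i)$ and, for each $j\ne i$, in some $\Int V(\gamma_jx_j)$. Then $\gamma_j\in\Gamma(D)$, so $y$ satisfies the constraint of $\gamma_jx_j$. This is the nearest translate of $x_j$, so $y$ satisfies the constraints of all its translates. Hence $y\in U_i$.
\end{proof}

\subsection{Cutting Sequences}
Let $\T$ be a distance triangulation with $t$ triangles. Let $\mathcal A$ be a finite family of oriented strict arcs that avoid its vertices.

\begin{definition}
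A \emph{letter} is an edge together with a direction of crossing, so there are $3t$ letters. A \emph{word} is a nonempty block of consecutive letters crossed by an arc of $\mathcal A$. A word \emph{forks} if both of its one-letter extensions to the right are words, and is \emph{terminal} if neither is. A set $E$ of letters is \emph{sparse} if each arc has at most two letters in $E$. An \emph{$E$-word} is a word whose first letter is in $E$.
\end{definition}

\begin{proposition}\label{prop:words}
Let $E$ and $F$ be sparse. Then:
\begin{enumerate}
\item[(a)] at most $6t+2$ forking $E$-words end with a given letter;
\item[(b)] there are $O(t^2)$ terminal $E$-words;
\item[(c)] there are $O(t^2)$ $E$-words whose last letter is in $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a word \emph{full} if all four extensions by one letter on each side are words. We claim that a full word is determined by its first and last letters.

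Suppose that $w\ne w'$ are full and share these letters. No letter repeats in a word, so neither is a prefix or a suffix of the other. Let $u$ be their longest common prefix, and consider the strip formed by the $|u|+1$ triangles adjacent to its letters. The two words leave the last triangle of this strip through different sides. Choose their left extensions so that they enter the first triangle through different sides, in the opposite order. The ends of the corresponding arcs then alternate on the boundary of the strip, so the arcs cross inside it. In the same way, choose the right extensions to force a crossing in the strip of the longest common suffix.

Since $w$ and $w'$ are full, there are two arcs that realize both choices. If the two strips had a common triangle, then $w$ and $w'$ would agree both before and after their unique visit to it, and would be equal. So the arcs cross twice, a contradiction.

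The forking words that end with a given letter are closed under taking nonempty suffixes. They form a binary tree under left extension, and a node with two children is full. By the claim, this tree has at most $3t+1$ leaves. Each node is a suffix of a leaf, and each leaf has at most two suffixes that start in $E$. This proves (a).

Under right extension the $E$-words form a binary forest with at most $3t$ roots. By (a) it has at most $3t(6t+2)$ branching nodes, which proves (b). Each $E$-word is a prefix of a terminal one, and a word has at most two prefixes that end in $F$. This proves (c).
\end{proof}

Let $T_w$ be the triangle entered by the last letter of $w$, and let $f_w$ be the edge of that letter. A \emph{piece} of $w$ is a set $\alpha\cap T_w$, where $\alpha\in\mathcal A$ contains $w$. We say that $\mathcal A$ is \emph{in general position} if its arcs meet each other only in crossings interior to triangles.

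\begin{proposition}\label{prop:pairs}
Let $\mathcal A$ be in general position and let $E$ be sparse. There are $O(t^4)$ pairs of $E$-words $w,w'$ such that $T_w=T_{w'}$ and a piece of $w$ meets a piece of $w'$.
\end{proposition}

\begin{proof}
Let $I_w\subset f_w$ be the smallest interval containing the starting points of the pieces of $w$. Let $H_w$ be the union of $I_w$ and these pieces. It is a connected subset of $T_w$.

Step 1: Each $\sigma\in\mathcal A$ meets $H_w$ for only $O(t^2)$ $E$-words $w$.

At most $6t$ $E$-words occur in $\sigma$. Set them aside and remove $\sigma$ from $\mathcal A$. This does not change the other sets $H_w$.

Suppose that $\sigma$ meets a piece of $w$. Refine $\T$ by $\sigma$, which gives $O(t)$ triangles. The letters that subdivide those of $E$ form a sparse set, and so do the letters on $\sigma$. The arc of the piece contains a word from the first set to the second, and forgetting the new edges turns this word into $w$. By Proposition \ref{prop:words}(c) there are $O(t^2)$ such $w$.

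Suppose instead that $I_w$ contains one of the $O(t)$ points $z$ where $\sigma$ meets an edge. Fix $z$, and refine $\T$ by joining $z$ to the two opposite vertices. Apart from two words of length one, $w$ is determined by the word $w^-$ obtained by deleting its last letter. Two arcs containing $w$ cross $f_w$ on opposite sides of $z$. Just before $f_w$, one of them crosses a new edge and the other does not. So $w^-$ forks in the refinement, and it ends with one of four letters. By Proposition \ref{prop:words}(a) there are $O(t)$ such $w$ for each $z$.

Step 2: We choose one chord for each nonterminal word.

By Proposition \ref{prop:words}(b) and (c), only $O(t^4)$ pairs involve a terminal word. Choose an arc containing each terminal $E$-word, and let $\mathcal S$ be the set of these $O(t^2)$ arcs. Each nonterminal $E$-word $v$ has a piece $c_v$ that lies on an arc of $\mathcal S$ and joins two sides of $T_v$. Since $E$ is sparse, the same chord is chosen for at most two words.

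For nonterminal $w$, let $\deg w$ be the number of nonterminal $v$ with $T_v=T_w$ and $c_v\cap H_w\ne\varnothing$. Step 1 gives
\[
\sum_w\deg w\le 2|\mathcal S|\cdot O(t^2)=O(t^4).
\]

Step 3: We charge each remaining pair to its word of larger degree.

Let $T_w=T_{w'}$, $H_w\cap H_{w'}\ne\varnothing$ and $\deg w'\le\deg w$. Each chord has its ends on two of the three sides. So some side contains an end $a$ of $c_w$ and an end $a'$ of $c_{w'}$. A chord with an end in $[a,a']$ either contains one of $a,a'$ or separates them in $T_w$. In both cases it meets the connected set $H_w\cup H_{w'}$. So at most $2\deg w$ words of this triangle have a chord with an end in $[a,a']$.

Given $w$, there are two choices of $a$ and two directions from $a$. In each direction, the last bound applied to the farthest $a'$ leaves at most $2\deg w$ choices of $w'$. The number of unordered pairs is thus at most $8\sum_w\deg w=O(t^4)$.
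\end{proof}

\subsection{Covers by Tiles}

\begin{definition}
A \emph{tile} is a compact set $K\subset\HH$ together with a closed polygonal curve $P_K$, made of at most six minimizing segments, such that $\partial K\subset P_K\subset K$. These segments are its \emph{sides}. An arc crosses a side if it crosses the projection of that side. Sides of different tiles are counted separately.
\end{definition}

A tile lies in the convex hull of six points, so its area is less than $4\pi$.

\begin{proposition}\label{prop:tiles}
Let $\kappa\ge2$ and let $D$ be the closure of its interior. Suppose that $D$ is covered by tiles with at most $g\kappa$ sides in total, and that every arc crosses at most $\kappa$ of these sides. Then $|\Gamma(D)|=O(g^4\kappa^2)$.
\end{proposition}

\begin{proof}
We may discard the tiles with empty interior. The set $\Gamma(D)$ is finite because $D$ is bounded.

For $\gamma\in\Gamma(D)$, take $x,x'$ as in the definition and a generic $y\in\Int V(x)\cap\Int V(\gamma x')$. Let $K$ be a tile containing $x$. The connected set $\Int V(y)$ meets $K$ and has larger area than $K$, so it meets $P_K$. Hence there is a strict segment that crosses a side $s_\gamma$ of $K$ and then passes through $y$. Likewise there is a side $s'_\gamma$ of a tile containing $x'$, and a strict segment that crosses $\gamma s'_\gamma$ and then passes through $y$.

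Let $\alpha_\gamma,\alpha'_\gamma$ be the projections of these segments. After a small perturbation, the two segments cross near $y$. We may also assume that all these arcs avoid the vertices, and are in general position, for each of the finitely many refinements used below.

Keep each side independently with probability $1/\kappa$, and refine $\T_0$ by the kept sides. Say that $\gamma$ \emph{survives} if $s_\gamma$ and $s'_\gamma$ are kept and no other kept side is crossed by $\alpha_\gamma$ or $\alpha'_\gamma$. This has probability at least
\[
\kappa^{-2}(1-1/\kappa)^{2\kappa}\ge\kappa^{-2}/16.
\]
Condition on the survival of $\gamma$. The expected number of kept sides is at most $g+2$. Each edge of $\T_0$, and each kept side, crosses at most three kept sides in expectation. By Markov's inequality, the refinement has $O(g)$ triangles with conditional probability at least $1/2$. Summing over $\gamma$, we find a sample with $t=O(g)$ and at least $|\Gamma(D)|/(32\kappa^2)$ survivors.

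Let $\mathcal A$ consist of the arcs of the survivors. The set $E$ of letters on kept sides is sparse. Read $\alpha_\gamma$ from $s_\gamma$, and $\alpha'_\gamma$ from $s'_\gamma$, up to the triangle where the two arcs cross. This gives a pair of $E$-words counted by Proposition \ref{prop:pairs}.

The first letter of either word lies on at most two kept sides. So the pair determines $s_\gamma,s'_\gamma$ up to four choices. Lifting the two words from these sides gives two lifts of one triangle, and $\gamma$ is the unique element that maps the second to the first. Hence there are $O(g^4)$ survivors.
\end{proof}

\subsection{Dirichlet Domains}
In the following example, the position of a point selects independently the passage by which a shortest path arrives and the passage by which the next one leaves. Three such points give six independent choices.

\begin{proposition}\label{prop:six}
Let $n\ge1$ and $g\ge12n+2$. There is a surface of genus $g$ on which every Dirichlet domain has $|\Gamma(D)|\ge n^6$.
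\end{proposition}

\begin{proof}
Step 1: The pieces.

Take an ideal polygon with vertices $\xi_0,\dots,\xi_n,\eta_n,\dots,\eta_0$ in cyclic order. On its side $\eta_0\xi_0$, choose points in the order $\eta_0,z^-,z^+,\xi_0$. For $1\le j,l\le n$, the rays $[z^-,\xi_j)$ and $[z^+,\eta_l)$ cross at an interior point $x_{jl}$. Let $Y$ be the double of the polygon, with these points marked on its front face.

Let $Q^-$ and $Q^+$ be spheres with $n+2$ cusps. Pair the cusps $\xi_j$ of $Y$ with $n+1$ cusps of $Q^-$, and the cusps $\eta_l$ with $n+1$ cusps of $Q^+$. Call these pairs \emph{gates}, and call the result a \emph{block}. Join three blocks and a surface $B$ with three cusps in a cycle, as follows:
\[
B-Q_1^-\equiv Y_1\equiv Q_1^+-Q_2^-\equiv Y_2\equiv Q_2^+-Q_3^-\equiv Y_3\equiv Q_3^+-B.
\]
Here $\equiv$ stands for $n+1$ gates, and $-$ stands for a single pair of cusps, called a \emph{neck}. Take two such cycles, and pair the free cusps of their pieces $B$ to form the \emph{bridge}. The graph of pieces has first Betti number $12n+2$. We put the remaining genus in one of the pieces $B$.

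Now open each pair of cusps into a closed geodesic, keeping all other Fenchel--Nielsen coordinates fixed. The necks and the bridge get length $\epsilon$. Each gate gets a fixed multiple of $\epsilon$, chosen below.

Step 2: The lengths of the gates.

As $\epsilon\to0$, the pieces converge outside their collars to the cusped pieces, with bi-Lipschitz constants tending to one. This follows from the convergence of their right-angled hexagons; see \cite[Chapters 3 and 4]{Buser}. In the collar of a geodesic of length $\ell$, the equidistant curve of fixed length $\delta$ lies at distance $\arcosh(\delta/\ell)=\ln(2\delta/\ell)+o(1)$.

Let $c_j$ be the gate at $\xi_j$, with length $\ell_j$, and let $c$ be the neck of $Q^-$. We obtain
\begin{align*}
d_Y(x,c_j)&=b_j(x)-\ln\ell_j+o(1),\\
d_{Q^-}(c_j,c)&=q_j-\ln\ell_j-\ln\epsilon+o(1),
\end{align*}
locally uniformly in $x$, where $q_j$ is a constant. Folding $Y$ onto its front face does not increase length. So on that face $b_j$ is a Busemann function of $\xi_j$ in $\HH$. We set
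\[
\ell_j=\epsilon\exp\big((q_j+b_j(z^-))/2\big).
\]
Since $c_j$ has length $O(\epsilon)$, the least length of a path from $x$ through $Y$, $c_j$ and $Q^-$ to $c$ is
\begin{equation}\label{eq:route}
b_j(x)-b_j(z^-)-3\ln\epsilon+o(1).
\end{equation}
We have $b_j(x)-b_j(z^-)\ge-d(x,z^-)$, with equality exactly on the ray $[z^-,\xi_j)$. So for $x$ near $x_{jl}$ the gate $c_j$ is better than all other gates to $Q^-$, by a margin independent of small $\epsilon$. We choose the gates at the cusps $\eta_l$ in the same way, using $z^+$.

Step 3: The shortest paths.

Each collar has width $2\ln(1/\epsilon)+O(1)$, and the complementary parts have bounded diameter. Consider a shortest path from near a marked point of $Y_i$ to near a marked point of $Y_{i\pm1}$, or from a marked point of $Y_1$ or $Y_3$ to a point of the bridge. For small $\epsilon$ it follows a shortest path in the graph of pieces.

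A neck has length $\epsilon$, so the part of the path before its first neck is within $\epsilon$ of the distance to that neck. By \eqref{eq:route}, a path that starts near $x_{jl}$ uses the gate at $\xi_j$ if it goes to $Q^-$, and the gate at $\eta_l$ if it goes to $Q^+$. We fix $\epsilon$ small enough for these conclusions.

Let $D=V(p)$. The bridge separates the two cycles, and we work in one whose interior does not contain $\pi(p)$. For $i=1,2,3$, choose any marked point $y_i=x_{j_il_i}$ of $Y_i$. Move $y_2$ slightly so that its shortest paths to $y_1$ and $y_3$ are unique.

Join $\pi(p),y_1,y_2,y_3,\pi(p)$ by shortest paths, and lift this loop to a path from $p$ to $\gamma p$. The lift of $y_1$ lies in $D$, the lift of $y_3$ lies in $\gamma D$, and the two middle segments are strict. So $\gamma\in\Gamma(D)$.

The parts of the loop between $\pi(p)$ and the bridge meet no gate of our cycle, since the bridge has length $\epsilon$. So the loop crosses each of the six selected gates once and crosses no other gate of this cycle. The $n^6$ choices therefore give different classes even in $H_1(M;\ZZ/2)$.
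\end{proof}

\begin{theorem}\label{thm:dir}
Every Dirichlet domain of a closed orientable hyperbolic surface of genus $g$ has $N(D)=O(g^6)$. For every $g\ge14$, there is such a surface on which every Dirichlet domain has $N(D)\ge\lfloor(g-2)/12\rfloor^6$.
\end{theorem}

\begin{proof}
Let $D=V(p)$. If $[v,v']$ is the side shared with $V(\gamma p)$, then the union of the triangles $pvv'$ and $(\gamma p)vv'$ is a tile with four sides. These tiles cover $D$ and have fewer than $48g$ sides in total. Propositions \ref{prop:char} and \ref{prop:tiles} with $\kappa=48g$ give the upper bound. Propositions \ref{prop:char} and \ref{prop:six} give the lower bound.
\end{proof}

\subsection{Arbitrary Fundamental Domains}

\subsubsection{A Cover with Few Crossings}
By Proposition \ref{prop:tiles}, we can improve on the Dirichlet domain by lowering $\kappa$.

\begin{proposition}\label{prop:cover}
The surface $M$ is covered by the projections of $O(g\log g)$ tiles such that every arc crosses $O(\sqrt g\log^2g)$ of their sides.
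\end{proposition}

\begin{proof}
Step 1: Two growth bounds.

Given $n$ arcs, refine $\T_0$ by them, so that $t=O((g+n)^2)$. For a strict arc that avoids the vertices, the set of given arcs that it crosses is determined by its cutting sequence. Proposition \ref{prop:words}(c), applied to single letters, gives $O(t^4)$ such sequences.

For an arbitrary arc, shorten it slightly and push it off to the left and to the right. Its crossing set is the intersection of those of the two copies. So arcs cross at most $(g+n)^{O(1)}$ different subsets of $n$ given arcs.

The projections of $n$ tiles are subcomplexes of the refinement by their sides. So the points of $M$ lie in at most $(g+n)^{O(1)}$ different subsets of them.

Step 2: There are $n_0=O(g)$ and $\epsilon=\Theta(\log g/\sqrt g)$ with the following property. For each finitely supported probability measure $\lambda$ on arcs, $M$ is covered by the projections of $n_0$ tiles, each side of which crosses arcs of total mass at most $\epsilon$.

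By Step 1 and Section \ref{sec:vc}, there is a sample of $\lceil\sqrt g\rceil$ arcs such that any arc crossing none of them crosses mass at most $\epsilon$. Their union $Z$ is a geodesic graph with $O(g)$ vertices and edges. We use the usual Voronoi diagram of its vertices and open edges.

Call a shortest path from a point to $Z$ a \emph{spoke}. A spoke is an arc, and it crosses no sampled arc. The medial axis is the closure of the set of points with at least two spokes. The distance to $Z$ is locally the minimum of finitely many distances to segments. So the medial axis is a finite graph, in which the degree of a point outside $Z$ is its number of spokes. Every spoke extends to a spoke of a point of the medial axis.

The spokes that leave one side of an open edge sweep out a disk. So do those that leave a vertex into an angle larger than $\pi$. These $O(g)$ disks are the faces of a cell decomposition of $M$ without vertices of degree one. After the vertices of degree two are suppressed, it has $O(g)$ edges by Euler's formula.

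Along one of these edges that lies in the medial axis, the two spokes vary continuously, and each foot stays on one edge or at one vertex of $Z$. The closure of the region that they sweep lifts to a tile, bounded by four spokes and two subsegments of edges of $Z$. These $O(g)$ tiles cover $M$, and none of their sides crosses a sampled arc. We repeat tiles to have exactly $n_0$.

Step 3: We remove the dependence on $\lambda$.

Every tile has diameter at most $3\operatorname{diam}M$, so it can be translated into a fixed closed ball. Let $\Omega$ be the space of $n_0$-tuples of tiles in this ball whose projections cover $M$. We use Hausdorff convergence of the sets and convergence of the six vertices, which may coincide. The defining conditions are closed, so $\Omega$ is compact. The number of sides crossed by a fixed arc is lower semicontinuous on $\Omega$.

Apply the minimax theorem to the probability measures on $\Omega$ and the measures $\lambda$. It gives a random cover in which every arc crosses at most $6n_0\epsilon$ sides in expectation. Choose one tile uniformly from this random cover. Its projection contains a given point with probability at least $1/n_0$. A given arc crosses one of its sides with probability at most $6\epsilon$.

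Draw $n=\lceil Cn_0\log g\rceil$ independent tiles of this kind, with $C$ a large constant. Apply Step 1 and Section \ref{sec:vc} to countable dense sets of points and of strict arcs. With positive probability all these points are covered, and each of these arcs crosses at most $72\epsilon n=O(\sqrt g\log^2g)$ sides. Tiles are closed and crossings persist under perturbation, so the same holds for all points and all arcs.
\end{proof}

\subsubsection{A Lower Bound for Every Domain}
Fix a hyperbolic one-holed torus $X$ with geodesic boundary, and cut it along two disjoint orthogeodesics into an octagon. The octagons of the homology cover $\widehat X$ form the grid $\ZZ^2$. Those of the universal cover $\widetilde X$ form a $4$-regular tree.

For coprime $a,b>0$, the class $(a,b)$ contains a unique simple closed geodesic. It has the same cutting sequence as a Euclidean line of slope $b/a$. So its lifts to $\widehat X$ visit the staircases
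\[
S(a,b,\theta)=\{(i,j)\in\ZZ^2:\theta\le bi-aj<\theta+a+b\},\qquad\theta\in\ZZ.
\]
A staircase is a monotone path whose steps have period $a+b$.

These lifts minimize length in $\widehat X$, by the argument of \cite{MR}. Otherwise some closed curve of class $k(a,b)$ would be shorter than $k$ copies of the geodesic. Perturb it and resolve its crossings according to the orientation. This gives disjoint simple curves. On $X$ the homologically nontrivial ones are all parallel, so at least $k$ of them are isotopic to the geodesic. This is a contradiction.

Let $q=\lfloor\sqrt{g-1}\rfloor$ and
\[
\Lambda=\{(i,j): i+qj\equiv0\pmod{g-1}\}.
\]
Every nonzero vector of $\Lambda$ has a coordinate of absolute value at least $q$. Let $M_g$ be the double of $X_\Lambda=\widehat X/\Lambda$. It has genus $g$ and is a cyclic cover of the double of $X$.

\begin{proposition}\label{prop:five}
On $M_g$, every set $D$ with $\pi(D)=M_g$ has $|\Gamma(D)|=\Omega(g^5)$.
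\end{proposition}

\begin{proof}
Let $r=Lm$ with $m=\lfloor\delta\sqrt g\rfloor$. The large integer constant $L$ is fixed in Step 4, and $\delta>0$ is a constant that is small compared with $1/L$. We may assume that $g$ is large.

Step 1: Three families of arcs.

Consider coprime $a,b>0$ with $a+b\le m$. Give the pair \emph{type} $\tau\in\{1,2,3\}$ if $2\tau-1\le b/a\le2\tau$. For $0\le\theta<a+b$, the $r$ staircases
\[
S(a,b,\theta+e(a+b)),\qquad 0\le e<r,
\]
are pairwise disjoint. We call them a \emph{bundle}. Each type has $\Theta(m^3)$ bundles.

On these staircases we have $0\le(b/a)i-j<7(r+1)$, and along any one of them this quantity varies by less than $7$. Slopes of different types differ by at least $1$. So the common vertices of two staircases of different types lie in the box $[-100r,100r]^2$, and any two of them are at grid distance at most $55$. The corresponding geodesics do meet, since their ends alternate in the planar surface $\widehat X$. By the theorem of Fine and Wilf \cite{FW}, two sequences with periods at most $m$ that agree on $2m$ consecutive terms are equal. So two distinct staircases share no path of $2m$ edges.

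A \emph{strand} is the part of one of these geodesics that lies in the octagons of the box. It has length $O(r)$, and $\widehat X$ is quasi-isometric to $\ZZ^2$. For small $\delta$, the box therefore embeds in $X_\Lambda$, and slightly extended strands minimize length there. The folding map $M_g\to X_\Lambda$ does not increase length. So the strands are strict arcs of $M_g$.

The folding map lifts to a map $\HH\to\widetilde X$ that is equivariant for a homomorphism $\Gamma\to G=\pi_1(X_\Lambda)$. For each $x\in X_\Lambda$, choose a lift $s(x)\in D$, and let $\bar s(x)\in\widetilde X$ be its image. A lift of a strand to $\widetilde X$ is \emph{marked} if it contains some point $\bar s(x)$. We also regard lifted strands as paths in the tree of octagons.

Step 2: There are many marked lifts.

For each strand, keep $r$ of its marked lifts, or all of them if there are fewer. Take two bundles of different types. For each of the $r^2$ pairs of strands, let $x$ be their intersection, and join their two lifts through $\bar s(x)$ by an edge.

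The resulting graph is a subgraph of the intersection graph of these paths in the tree. An intersection graph of subtrees is chordal \cite{Gav}. This one is also bipartite, because lifts from the same bundle are disjoint. Hence it is a forest. Our graph has $r^2$ edges, so it has more than $r^2$ vertices, and at most $r$ of them lie over any one strand. The two bundles thus have more than $r^2$ kept lifts together.

It follows that at most one type has a bundle with fewer than $r^2/2$ kept lifts. Let $\mathcal H_1$ and $\mathcal H_2$ be the sets of kept lifts of two other types, which have $n_1$ and $n_2$ bundles. Then
\begin{equation}\label{eq:many}
|\mathcal H_i|\ge r^2n_i/2=\Omega(m^5).
\end{equation}

Step 3: The lifts share few vertices.

Let $\mathcal K_i$ be the smallest subtree containing all paths of $\mathcal H_i$. An \emph{incidence} is a pair $(h,z)$ with $h\in\mathcal H_i$ and $z$ a vertex of $h$. Call it \emph{private} if no other path of $\mathcal H_i$ contains $z$, and the ball of radius $60$ about $z$ in $\mathcal K_i$ lies in $h$. We claim that only $O(m|\mathcal H_i|)$ incidences are not private.

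Root the tree. Call $(h,z)$ \emph{high} if $z$ is at distance less than $2m$ from the vertex of $h$ nearest to the root. There are at most $4m|\mathcal H_i|$ high incidences. For any other incidence, $h$ contains the first $2m$ edges from $z$ towards the root. Distinct lifted strands share no such path, by Step 1. So each vertex has at most one incidence that is not high, and at most $8m|\mathcal H_i|$ incidences lie at shared vertices.

If $z$ is not shared and $(h,z)$ is not private, then $z$ is within distance $60$ of an end of $h$ or of a branching vertex of $\mathcal K_i$. The tree $\mathcal K_i$ has at most $2|\mathcal H_i|$ leaves, so there are $O(|\mathcal H_i|)$ such vertices $z$. This proves the claim.

Step 4: Many pairs give different elements.

For $(h_1,h_2)\in\mathcal H_1\times\mathcal H_2$, take an octagon containing the intersection of the two strands. It has lifts $z_1\in h_1$ and $z_2\in h_2$. Let $\bar\gamma\in G$ map $z_2$ to $z_1$.

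At most one strand of each bundle visits a given octagon. So a given incidence $(h_1,z_1)$ arises from at most $rn_2\le2|\mathcal H_2|/r$ choices of $h_2$, and symmetrically. By Step 3, the proportion of pairs with a non-private incidence is $O(m/r)=O(1/L)$. Fix $L$ so that it is at most $1/2$.

Suppose that both incidences are private. Within distance $60$ of $z_1$, the subtree $\mathcal K_1\cap\bar\gamma\mathcal K_2$ lies in $h_1\cap\bar\gamma h_2$. The latter is a path of length at most $55$ through $z_1$. By connectedness, the whole subtree has at most $56$ vertices. So $\bar\gamma$ leaves at most $56$ choices of $z_1$, and by privacy $z_1$ and $z_2=\bar\gamma^{-1}z_1$ determine the pair. By \eqref{eq:many}, we obtain $\Omega(m^{10})=\Omega(g^5)$ different elements $\bar\gamma$.

Finally, let $\bar s(x)\in h_1$ and $\bar s(x')\in h_2$. Go from $x$ along the first strand to the intersection, and then along the second strand to $x'$. This path consists of two strict arcs. Its lift to $\HH$ from $s(x)$ ends at $\gamma s(x')$, where $\gamma$ maps to $\bar\gamma$. If $x=x'$, the path is constant and $\bar\gamma=1$. Otherwise $\gamma\in\Gamma(D)$. So every $\bar\gamma\ne1$ counted above lies in the image of $\Gamma(D)$.
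\end{proof}

\begin{theorem}\label{thm:all}
Every closed orientable hyperbolic surface of genus $g$ has a fundamental domain $D$ with $N(D)=O(g^5\log^4g)$, which is a finite and possibly disconnected union of triangles. On the surface $M_g$, every set $D$ with $\pi(D)=M_g$ has $N(D)=\Omega(g^5)$.
\end{theorem}

\begin{proof}
Refine $\T_0$ by the sides of the tiles of Proposition \ref{prop:cover}. Each triangle of the refinement has a lift inside one of the tiles. Let $D$ be the union of one such lift for each triangle. Propositions \ref{prop:char} and \ref{prop:tiles} with $\kappa=\Theta(\sqrt g\log^2g)$ give the upper bound. Propositions \ref{prop:char} and \ref{prop:five} give the lower bound.
\end{proof}

\begin{corollary}
Let $g$ be large, and let $D$ be a side-paired fundamental polygon of $M_g$ with at most $12g-6$ sides. Then the translates in the first two layers around $D$ do not form a sufficient set.
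\end{corollary}

\begin{proof}
Each vertex of $D$ lies in $O(g)$ translates, so $O(g^2)$ translates touch $D$. The first two layers thus contain $O(g^4)$ translates.
\end{proof}

\section{Conclusion}
We determined the worst-case size of a truncation of the universal cover that serves all target measures on a closed orientable surface. It is $\Theta(g^6)$ for the Dirichlet domains used in \cite{NG}. When the fundamental domain may be chosen freely, it lies between $\Omega(g^5)$ and $O(g^5\log^4g)$. In particular, it is not enough in general to surround the domain by its neighbours.

The following questions remain open.
\begin{itemize}
\item Can the factor $\log^4g$ be removed, and can the better domain be made connected?
\item Our lower bounds use unequal heights. What are the sharp exponents for Voronoi diagrams?
\item Can a domain with $N(D)=g^{5+o(1)}$ be computed in time polynomial in $g$ from a Dirichlet domain?
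\end{itemize}

\end{document}
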